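# Joint Tuning of the Varying Coefficient Model: Optimality and Computational Barriers

Claude

*Autonomous unpublished manuscript*

The kernel LASSO for a varying coefficient model with $d$ predictors has one bandwidth and $d$ shrinkage parameters. Wang and Xia (2009) asked how to tune them jointly at a feasible computational cost. We call an estimator asymptotically optimal if its average prediction loss exceeds that of the best-tuned fit by $o_p(dn^{-4/5})$. We assume well-conditioned sub-Gaussian predictors, Gaussian errors of known variance, smooth coefficients, the Epanechnikov kernel, bandwidths of order $n^{-1/5}$, and $d\le n^{2/5}$. Exhaustive minimization of $C_p$ is then asymptotically optimal. If $d$ grows as a power of $n$, no polynomial-time choice of the tuning parameters is, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Nevertheless, a convex relaxation is asymptotically optimal in polynomial time whenever $d=o(n^{1/5})$. For $d/n^{1/5}\to\infty$, we construct an example in which every polynomial of degree at most $d^{1/20}$ in the responses has expected excess loss at least of order $dn^{-4/5}$. In the same example, a cubic polynomial suffices when $d=o(n^{1/5})$. For general polynomial-time estimators, this barrier is conditional on a stated hypothesis about random rotations.

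KEY WORDS: Asymptotic optimality; Bandwidth selection; Computational complexity; Low-degree polynomial; Mallows criterion; Matrix shrinkage; Varying coefficient model.

## 1. INTRODUCTION

A varying coefficient model with many predictors needs two kinds of regularization: each coefficient must be smoothed, and weak coefficients must be shrunk or removed. The kernel LASSO (KLASSO) of Wang and Xia (2009) does both, using a bandwidth $h$ and penalties $\lambda_1,\dots,\lambda_d$. To keep the computation manageable, its authors choose $h$ first and then confine the penalties to a one-dimensional path. They point out that this may be suboptimal, and they leave joint tuning under a computational constraint as an open problem. Later work gives minimax rates (Klopp and Pensky 2015) and further procedures tuned by information criteria (e.g., Lu, Zhang, Wang, and Ran 2026). It does not say whether the best-tuned fit can be matched.

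The statistical side of tuning is well developed. Mallows' $C_p$ and related methods match the best member of many one-parameter or enumerated families (Li 1986, 1987; Kneip 1994; Bellec and Yang 2020). With many parameters, the criterion is nonconvex and is usually minimized by local search (Gu and Wahba 1991; Wood 2000). Efficient tuning of group penalties is possible under a random effects assumption (Ignatiadis and Lolas 2020), which we do not make.

Known computational barriers for regression are of a different kind. Some require the output to be sparse (Natarajan 1995; Zhang, Wainwright, and Jordan 2014; Foster, Karloff, and Thaler 2015; Lin, Mirrokni, and Woodruff 2026). Others use singular or badly conditioned Gram matrices (Buhai, Ding, and Tiegel 2024). In our setting every local Gram matrix is well conditioned, and sparsity is not required. To our knowledge, no gap between statistical and computational limits has been shown for tuning in such a setting.

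We measure an estimator by its regret, the excess of its loss over that of the best KLASSO fit. It is asymptotically optimal if its regret is negligible on the scale of the unpenalized estimator's loss. Under the conditions of Section 3.1, which include $d\le n^{2/5}$, we prove four things.

1. Minimizing $C_p$ over all $d+1$ parameters is asymptotically optimal.
2. If $d$ is a power of $n$, no polynomial-time rule for choosing $(h,\lambda)$ is asymptotically optimal, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
3. If $d=o(n^{1/5})$, the best tuning can be matched without being found. A convex relaxation does so in polynomial time.
4. If $d/n^{1/5}\to\infty$, there is an example in which all polynomial estimators of degree up to $d^{1/20}$ fail in expected loss. Moreover, an asymptotically optimal polynomial-time estimator would solve a testing problem that defeats all polynomials of that degree.

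Thus the critical number of predictors is $1/h$, the number of smoothing windows. This is far below the local sample size $nh$.

The relaxation uses matrix shrinkage in the spirit of Efron and Morris (1972). The first result follows the classical $C_p$ argument, and the second adapts the exact cover reduction of Natarajan (1995). The main new construction is the one behind the fourth. It is a well-conditioned design in which a choice of variables encodes a rotation that low-degree polynomials cannot tell from a uniformly random one.

Several ingredients of that construction are borrowed. Computing by linear spans goes back to Karchmer and Wigderson (1993). Products of random signs and fixed orthogonal or unitary matrices appear in Ailon and Chazelle (2009) and Ji, Liu, and Song (2018). We use the low-degree estimation framework of Schramm and Wein (2022) and the refutation viewpoint of Daniely, Linial, and Shalev-Shwartz (2014). The combination of hypercontractivity with dimension bounds on compact groups follows Ellis, Kindler, Lifshitz, and Minzer (2024).

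Section 2 describes the problem and the method. Section 3 states the theorems, and Section 4 constructs the hard example. Section 5 discusses the limits of the results. The proofs are in the Appendixes.

## 2. THE METHODOLOGY

### 2.1 Model and Notations

We observe
$$Y_i=X_i^\top\beta(Z_i)+e_i,\qquad 1\le i\le n,$$
with $X_i\in\mathbb R^d$ and $Z_i\in[0,1]$. The pairs $(X_i,Z_i)$ form the *design*. Let $K(t)=0.75(1-t^2)_+$ and $K_h(t)=K(t/h)/h$. Fix $0<a_1\le a_2$ and put
$$M=n^{1/5},\qquad H=[a_1/M,\ a_2/M].$$

To avoid boundary effects, we evaluate fits on a fixed compact interval $\mathcal I\subset(0,1)$ of positive length. Define
$$\|v\|_n^2=\sum_{Z_i\in\mathcal I}\{X_i^\top v(Z_i)\}^2,\qquad L(\hat\beta)=\|\hat\beta-\beta\|_n^2 .$$
This loss is a sum, so an average loss of $dn^{-4/5}$ corresponds to $L=dM$.

Let $\mu=Y-e\in\mathbb R^n$, and let $P$ be the diagonal matrix with entries $1(Z_i\in\mathcal I)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c$ and $C$ do not depend on $n$ or $d$.

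### 2.2 The Joint Tuning Problem

For $\lambda\in[0,\infty]^d$, the KLASSO minimizes
$$\sum_{t=1}^n\sum_{i=1}^n\{Y_i-X_i^\top b(Z_t)\}^2K_h(Z_i-Z_t)+\sum_{j=1}^d\lambda_j\|b_j\|,$$
where $\|b_j\|^2=\sum_tb_j(Z_t)^2$. Write
$$G_h(z)=\sum_iK_h(Z_i-z)X_iX_i^\top,\qquad \tilde\beta_h(z)=G_h(z)^{-1}\sum_iK_h(Z_i-z)X_iY_i .$$
For a diagonal matrix $D$ with entries in $[0,\infty]$, define
$$R=(G_h+D)^{-1},\qquad W=RG_h,\qquad \hat\beta_{h,D}(z)=W(z)\tilde\beta_h(z),\tag{1}$$
where infinite entries are understood as limits.

When all $G_h(Z_t)$ are positive definite, the KLASSO fits are exactly the fits (1). Indeed, the stationarity conditions give (1) with $D_{jj}=\lambda_j/(2\|b_j\|)$, and with $D_{jj}=\infty$ if $b_j=0$. Conversely, the fit (1) satisfies these conditions with $\lambda_j=2D_{jj}\|b_j\|$, and with $\lambda_j=\infty$ if $D_{jj}=\infty$.

The loss of the best-tuned KLASSO, and the regret of an estimator, are therefore
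$$L^*=\min_{h\in H,\,D}L(\hat\beta_{h,D}),\qquad \operatorname{Reg}(\hat\beta)=L(\hat\beta)-L^* .$$
A *tuning rule* chooses $(h,\lambda)$ from the data, with $h\in H$, and reports the KLASSO fit. An *estimator* may report any fit.

Suppose a fit has fitted values $SY$, where $S$ depends only on the design and has zero rows for $Z_i\notin\mathcal I$. With unit error variance, its Mallows criterion is
$$C_p(S)=\|PY-SY\|^2+2\operatorname{tr}S .$$
The *exhaustive rule* minimizes $C_p$ over the family (1).

### 2.3 A Convex Relaxation

The matrices $W$ in (1) form a nonconvex set. However, $G_h^{1/2}WG_h^{-1/2}$ is always a contraction, and $W(z)$ changes slowly with $z$. We keep only these two properties.

Let $J=\lceil(M/d)^{1/3}\rceil$. Split $\mathcal I$ into equal intervals $\mathcal I_1,\dots,\mathcal I_J$ with midpoints $z_1,\dots,z_J$, and take $J$ equally spaced bandwidths in $H$. For each such $h$, consider the fits
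$$b(z)=W_k\tilde\beta_h(z)\quad(z\in\mathcal I_k),\qquad \|G_h(z_k)^{1/2}W_kG_h(z_k)^{-1/2}\|\le1 .\tag{2}$$
The *relaxed estimator* minimizes $C_p$ over (2), to additive accuracy one. For each $h$, this is the minimization of a convex quadratic over a product of operator norm balls. It can be done in polynomial time.

## 3. THEORETICAL PROPERTIES

### 3.1 Technical Conditions

Throughout, $d=d_n\le n^{2/5}$. The following conditions involve a constant $C_0$.

(C1) The pairs $(X_i,Z_i)$ are iid. The index has a density $f\le C_0$, and $E[\exp\{(u^\top X_i)^2/C_0\}\mid Z_i]\le2$ for every unit vector $u$.

(C2) The matrix $\Gamma(z)=f(z)E(X_iX_i^\top\mid Z_i=z)$ has eigenvalues in $[1/C_0,C_0]$ and is $C_0$-Lipschitz in operator norm.

(C3) The errors are iid $N(0,1)$ and independent of the design.

(C4) The derivative $\beta'$ is absolutely continuous, and $\int_0^1(\|\beta\|^2+\|\beta'\|^2+\|\beta''\|^2)\le C_0d$.

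By Lemma A.2, the unpenalized estimator has loss, and hence regret, at most $O_p(dM)$. We call an estimator *asymptotically optimal* if
$$\operatorname{Reg}(\hat\beta)_+=o_p(dM)$$
uniformly over the models satisfying (C1)–(C4), for each fixed $C_0$.

*Remark 1.* When $L^*$ is of exact order $dM$, this is the classical requirement $L(\hat\beta)/L^*\le1+o_p(1)$.

### 3.2 Basic Theoretical Properties

**Theorem 1—Exhaustive Tuning.** *Under (C1)–(C4), the exhaustive rule has regret $O_p\{d(M\log n)^{1/2}\}$. In particular, it is asymptotically optimal.*

So the data contain enough information to tune all $d+1$ parameters. The obstacle is computational.

**Theorem 2—Hardness of Tuning.** *Let $d=\lfloor n^\gamma\rfloor$ with $0<\gamma\le2/5$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time tuning rule is asymptotically optimal. This holds already for Gaussian predictors that are independent of the index.*

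Here BPP denotes randomized polynomial time, and real inputs are supplied to polynomially many bits. The theorem covers every polynomial-time search over paths or grids and every local search of polynomial length. It does not cover estimators that leave the KLASSO family.

**Theorem 3—Optimality in Polynomial Time.** *Assume (C1)–(C4) and $d=o(M)$. Then the relaxed estimator satisfies*
$$\operatorname{Reg}(\hat\beta)_+=O_p\{dM(d/M)^{1/6}\}.$$
*In particular, it is asymptotically optimal.*

### 3.3 The Computational Threshold

The relaxation replaces $d$ parameters by $d^2$ parameters per interval. That is affordable only if $d^2=o(dM)$. We next ask whether a more economical method could do better.

An estimator has *degree* $r$ if its fitted values are polynomials of degree at most $r$ in $Y$. The coefficients may depend arbitrarily on the design and its distribution. Thus unlimited computation on the predictors is allowed.

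**Theorem 4—Threshold for Polynomial Estimators.** *For $d\ge10$, consider the Gaussian design and the prior on $\beta$ constructed in Section 4. They satisfy (C1)–(C4) with a fixed $C_0$. Let $E$ average over $\beta$ and the errors. The following hold for all designs in an event whose probability tends to one.*

*(i) If $d/M\to\infty$, every estimator of degree at most $d^{1/20}$ satisfies*
$$E\operatorname{Reg}(\hat\beta)\ge c\,dM\qquad\text{and}\qquad EL(\hat\beta)\ge(1+c)EL^* .$$

*(ii) If $d/M\to0$, some estimator of degree three satisfies $E\operatorname{Reg}(\hat\beta)\le o(dM)$.*

*(iii) In both regimes, the exhaustive rule satisfies $E\operatorname{Reg}(\hat\beta)\le Cd(M\log n)^{1/2}$.*

Theorem 4 uses no complexity assumption. Above the threshold, the regrets in (i) and (iii) differ by a factor of at least $cn^{1/10}/(\log n)^{1/2}$.

For general algorithms we give a reduction. Let $U=(U_1,\dots,U_5)$ consist of rotations in $SO(m)$. Let $x=(x_1,\dots,x_5)$ consist of vectors in $\{-1,1\}^m$, each having coordinate product one. Define
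$$V_x=\operatorname{diag}(x_5)U_5\cdots\operatorname{diag}(x_1)U_1 .\tag{3}$$
Call $V\in SO(m)$ *structured* if $\|V-V_x\|\le\tau$ for some $x$, where $\tau>0$ is the absolute constant fixed in Section 4.

**Theorem 5—Reduction.** *Let $d/M\to\infty$ and $m=\lfloor d/10\rfloor$. Suppose that some randomized polynomial-time estimator is asymptotically optimal. Then there is a randomized test with input $(n,U,V)$, running in time polynomial in $m$, with the following property. For all large $n$ and all $U$, its acceptance probability at every structured $V$ exceeds its acceptance probability for a Haar distributed $V$ by at least a constant $c>0$.*

*Remark 2.* Under the hypothesis that no such test exists, Theorems 3 and 5 identify $n^{1/5}$ as the threshold for all polynomial-time estimators. This hypothesis is ours, and we do not prove it. Lemma A.4 proves its analog for polynomial tests of degree up to $d^{1/20}$. The positive tolerance $\tau$ is deliberate, because noise-free problems can be vulnerable to lattice reduction (Zadik, Song, Wein, and Bruna 2022).

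## 4. THE HARD EXAMPLE

### 4.1 The Predictors

Let $m=\lfloor d/10\rfloor$ and $0<\tau\le1$. Put $\alpha_0=\alpha_5=\tau$ and $\alpha_1=\dots=\alpha_4=1$. Take independent $N(0,I_m)$ vectors $\xi_0,\dots,\xi_5$ and $\zeta^{l,\pm}$, and define ten blocks of predictors by
$$X^{l,\pm}=\pm\alpha_l\xi_l-\alpha_{l-1}U_l\xi_{l-1}+\tau^2\zeta^{l,\pm},\qquad 1\le l\le5 .\tag{4}$$
Any remaining predictors are independent standard normal variables. The index is uniform and independent of $X$. The covariance matrix $\Omega$ of $X$ has eigenvalues in $[\tau^4,5]$.

The vectors
$$-U_1^\top(X^{1,+}+X^{1,-})/(2\tau)\qquad\text{and}\qquad (X^{l,+}-X^{l,-})/(2\alpha_l),\quad 1\le l\le5,$$
equal $\xi_0,\dots,\xi_5$ plus independent Gaussian noise of variance at most $\tau^2$ per coordinate. Standardizing them gives $\tilde X=B^\top X\sim N(0,I_{6m})$. We have $\|B\|\le\tau^{-2}$ and, with an absolute constant $C$,
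$$E\{w^\top(\tilde X-\xi)\}^2\le C\tau^2\|w\|^2\qquad(w\in\mathbb R^{6m}).\tag{5}$$

A sign pattern $x$ determines a submodel $A_x$ with $5m$ predictors. It contains coordinate $j$ of $X^{l,+}$ if $x_{lj}=1$, and coordinate $j$ of $X^{l,-}$ otherwise.

### 4.2 The Coefficients

We match the spectrum of the prior to the kernel, as in lower bounds of the type of Pinsker (1980). The Fourier transform of $K$ is
$$\kappa(\omega)=3(\sin\omega-\omega\cos\omega)/\omega^3 .$$
It is positive on $[-4,4]$, and $\int\kappa^2=6\pi/5$. Also,
$$\int\kappa_-^2\le\int_{|\omega|>4}9(1+\omega^2)\omega^{-6}\,d\omega<0.1 .$$

Define $s(\omega)=\min\{\Lambda,\ \kappa_+/(1-\kappa)\}$ for $|\omega|\le\Lambda$, and $s(\omega)=0$ otherwise. As $\Lambda\to\infty$, the function $s/(1+s)-(1-\kappa)^2s$ increases to $\kappa_+^2$. Since $\int(6\kappa_+^2-5\kappa^2)>3.1$, we can fix $\Lambda$ such that
$$\gamma_0:=6\int\frac{s}{1+s}\ >\ 3+\int\{6(1-\kappa)^2s+5\kappa^2\}.\tag{6}$$
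We then fix $\tau$ small enough for Lemma A.6.

Put $h_0=a_2/M$. List the functions $\sqrt2\cos(2\pi\nu z)$ and $\sqrt2\sin(2\pi\nu z)$, for integers $1\le\nu\le\Lambda/(2\pi h_0)$, as $\phi_1,\dots,\phi_T$. Thus $T\asymp M$. Let $s_t$ and $\kappa_t$ be the values of $s$ and $\kappa$ at the corresponding frequency $2\pi\nu h_0$.

Let $g=(g_{lt})$, with $g_{lt}\in\mathbb R^m$, $0\le l\le4$, and $1\le t\le T$, be uniform on the sphere of radius $(5mT)^{1/2}$. For $V\in SO(m)$, let $\Pi_V$ be the law of
$$\beta(z)=n^{-1/2}\sum_{t=1}^Ts_t^{1/2}\phi_t(z)Bw_t,\qquad w_t=(g_{0t},\dots,g_{4t},-Vg_{0t}).\tag{7}$$
Condition (C4) always holds, because its left side is at most $CM^4mT/n\le Cd$.

The prior in Theorem 4 is $\Pi_{V_x}$ with $x$ uniform. There we fix $U$ so that the quantity $\varepsilon(U)$ in Lemma A.4 is at most its mean. The natural unit of loss is
$$u_n=|\mathcal I|m/(2\pi h_0)\asymp dM .$$

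The signal (7) lies close to a subspace of dimension $5m$ within a space of dimension $6m$. The best-tuned KLASSO exploits this by selecting $A_x$. To a low-degree estimator, however, $V_x$ looks like an arbitrary rotation. Such a rotation cannot be learned from $T$ vectors when $T=o(m)$.

## 5. CONCLUDING REMARKS

Joint tuning raises two separate problems. Finding the best parameters is NP-hard once $d$ is a power of $n$. Matching their performance is easy for $d=o(n^{1/5})$, and it meets a barrier beyond that order. The barrier is proved for low-degree estimators and is conditional for general algorithms.

Our regret is measured on the scale $dM$, so Theorem 3 says little about very sparse models with $L^*=o(dM)$. The lower bounds concern a fixed fraction of the loss, and they use designs with a large but fixed condition number. We have not treated $d\asymp n^{1/5}$ or studied finite samples. It would be valuable to derive the hypothesis of Remark 2 from an established average-case assumption.

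## APPENDIX A: SIX USEFUL LEMMAS

Put $\delta=d^{1/2}n^{-7/10}$, so that $\delta M\le n^{-3/10}$ and $n\delta^2=d/M^2$. Primes denote derivatives in $z$. Integrals in $z$ are over $\mathcal I$ unless stated otherwise.

**Lemma A.1.** *Under (C1) and (C2), the following event $\mathcal E$ has probability tending to one.*

*(a) For every interval $Q\subset[0,1]$ with $|Q|\ge\delta$, the eigenvalues of $\sum_{Z_i\in Q}X_iX_i^\top$ lie in $[cn|Q|,Cn|Q|]$.*

*(b) For all $h\in H$ and $z\in\mathcal I$,*
$$\|G_h(z)-n\Gamma(z)\|+\Big\|h\sum_iK_h^2(Z_i-z)X_iX_i^\top-\tfrac35n\Gamma(z)\Big\|\le Cn/M .$$

The proof is in Appendix C. We record three consequences of $\mathcal E$.

First, let $\mathcal N(z)=\{l:|Z_l-z|\le a_2/M\}$. By (a), $G_h(z)$ has eigenvalues of order $n$ on $[0,1]$, and $\sum_i\|X_i\|^2\le Cnd$. Moreover,
$$\|R\|\le \frac Cn,\quad\|W\|\le C,\quad\|G_h'\|\le CnM,\quad\Big\|\sum_{l\in\mathcal N(z)}X_lv_l\Big\|^2\le\frac{Cn}M\sum_{l\in\mathcal N(z)}v_l^2 .\tag{A.1}$$

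Second, every absolutely continuous $v$ satisfies
$$\|v\|_n^2\le Cn\int(\|v\|^2+\delta^2\|v'\|^2),\qquad n\int\|v\|^2\le C\|v\|_n^2+Cn\delta^2\int\|v'\|^2 .\tag{A.2}$$
To see this, split $\mathcal I$ into intervals $Q$ of length between $\delta$ and $2\delta$. For $z\in Q$,
$$\sum_{Z_i\in Q}[X_i^\top\{v(Z_i)-v(z)\}]^2\le|Q|\int_Q\sum_{Z_i\in Q}(X_i^\top v')^2\le Cn\delta^2\int_Q\|v'\|^2 .$$
Also, $\sum_{Z_i\in Q}\{X_i^\top v(z)\}^2\asymp n\delta\|v(z)\|^2$. Averaging over $z\in Q$ and summing over $Q$ gives (A.2). The same proof works on $[0,1]$ and separately on each $\mathcal I_k$.

Third, let $\bar R$ and $\bar W$ be formed from the same $D$ and another positive definite matrix $\bar G$. Then
$$R-\bar R=\bar R(\bar G-G_h)R,\quad W-\bar W=\bar R(G_h-\bar G)(I-W),\quad W'=RG_h'(I-W).\tag{A.3}$$
These are resolvent identities for finite $D$, and they extend by continuity.

**Lemma A.2.** *Assume (C1)–(C4) and $1\le J\le M$. After multiplication by the indicator of $\mathcal E$, the variables*
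$$\sup_h n\int\|\tilde\beta_h-\beta\|^2,\qquad J\sup_{|h-\bar h|\le a_2/(JM)}n\int\|\tilde\beta_h-\tilde\beta_{\bar h}\|^2,\qquad \sup_hL(\tilde\beta_h)$$
*have expectation at most $CdM$, and $\sup_h\int\|\tilde\beta_h'\|^2$ has expectation at most $CM^2$. All bandwidths range over $H$.*

*Proof.* Put $r_l(z)=Y_l-X_l^\top\beta(z)$ and $\Xi(z,\rho)=\sum_{|Z_l-z|\le\rho}X_lr_l(z)$ for $\rho\le a_2/M$. By symmetry, $E\Xi(z,\rho)$ equals
$$n\int_{-\rho}^{\rho}\big[\Gamma(z)\{\beta(z+t)-\beta(z)-t\beta'(z)\}+\{\Gamma(z+t)-\Gamma(z)\}\{\beta(z+t)-\beta(z)\}\big]dt .$$
Its squared $L^2(\mathcal I)$ norm is at most $Cn^2\rho^6d$. By (C1), the integrated variance is at most $Cnd\rho(1+\rho^2d)$. Since $n=M^5$ and $d\le M^2$,
$$E\int\|\Xi(z,\rho)\|^2dz\le Cnd/M .$$

Let $p_h(\rho)=1.5\rho h^{-3}1(\rho\le h)$. Then $K_h(t)=\int_{|t|}^\infty p_h(\rho)d\rho$, so
$$\tilde\beta_h(z)-\beta(z)=G_h(z)^{-1}\int_0^{a_2/M}p_h(\rho)\Xi(z,\rho)\,d\rho .$$
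We have $\int p_h^2\le CM^3$ and $\int(p_h-p_{\bar h})^2\le CM^3/J$. Lemma A.1(b) gives $\|G_h^{-1}-G_{\bar h}^{-1}\|\le C/(nM)$. The Cauchy–Schwarz inequality in $\rho$ now gives the first two bounds.

Next, (A.1) yields $\|\tilde\beta_h-\beta\|^2\le C(M/n)\sum_{\mathcal N(z)}r_l^2$. Differentiating the normal equations gives
$$G_h\tilde\beta_h'=\sum_l\partial_zK_h(Z_l-z)X_lr_l(z)-G_h'(\tilde\beta_h-\beta).$$
Hence $\|\tilde\beta_h'\|^2\le C(M^3/n)\sum_{\mathcal N(z)}r_l^2$. The integral of the last sum has expectation at most $C(n/M)(1+d/M^2)$, which proves the derivative bound. The bound on $L(\tilde\beta_h)$ follows from (A.2). ∎

**Lemma A.3.** *Let $S=S_{h,D}$ be the smoother matrix of (1), and put $\varrho=\|(S-P)\mu\|^2+\|S\|_F^2$. Assume (C3) and (C4), and fix a design in $\mathcal E$. For $t\ge0$, let $y=d\log n+t$. With probability at least $1-Ce^{-t}$, simultaneously for all $(h,D)$,*
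$$|L(\hat\beta_{h,D})-\varrho|+\big|C_p(S)-\|Pe\|^2-\varrho\big|\le C\{(\varrho+dM)y\}^{1/2}+Cy .$$

*Proof.* For $v\in\mathbb R^n$, let $b(z)=R(z)\sum_lK_h(Z_l-z)X_lv_l$. By (A.1),
$$\|b(z)\|^2+M^{-2}\|b'(z)\|^2\le C(M/n)\sum_{\mathcal N(z)}v_l^2 .$$
Thus (A.2) gives $\|S\|\le C$. Row $i$ of $S$ has squared norm at most $CM\|X_i\|^2/n$, so $\|S\|_F^2\le CdM$. Also, (A.2) on $[0,1]$ gives $\|\mu\|^2\le Cnd$.

Write $D=n(\Theta^{-2}-I)$, where $\Theta$ is diagonal with entries in $[0,1]$. Then
$$R=\Theta\{\Theta G_h\Theta+n(I-\Theta^2)\}^{-1}\Theta ,$$
and the matrix in braces has eigenvalues at least $cn$. Therefore $S$ is Lipschitz in $(h,\Theta)$, with a constant polynomial in $n$. The family of smoothers thus has an $n^{-10}$-net of size $\exp(Cd\log n)$.

Apply the Gaussian tail bounds for linear and quadratic forms on this net. With probability at least $1-Ce^{-t}$,
$$|e^\top(S-P)\mu|+|e^\top S^\top(S-P)\mu|\le C(\varrho y)^{1/2},$$
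$$|e^\top Se-\operatorname{tr}S|+\big|\|Se\|^2-\|S\|_F^2\big|\le C(dMy)^{1/2}+Cy .$$
On the event $\|e\|^2\le2n+3t$, passing from the net to the whole family adds at most $Cy$. Finally, expand $L=\|(S-P)\mu+Se\|^2$ and use
$$C_p(S)-\|Pe\|^2-L=-2e^\top(S-P)\mu-2(e^\top Se-\operatorname{tr}S).\tag{A.4}$$
This proves the lemma. ∎

**Lemma A.4.** *Let $r=\lfloor(20m)^{1/20}\rfloor$. Let $x$ be uniform and let $V$ be Haar distributed on $SO(m)$. There is a number $\varepsilon(U)$ such that every real polynomial $F$ of degree at most $r$ in the matrix entries satisfies*
$$|E F(V_x)-EF(V)|\le\varepsilon(U)\{\operatorname{var}F(V)\}^{1/2},\qquad |EF(V_x)^2-EF(V)^2|\le\varepsilon(U)EF(V)^2 .$$
*For independent Haar rotations $U_1,\dots,U_5$, we have $E\varepsilon(U)\to0$ as $m\to\infty$.*

*Proof.* Let $\mathcal P_k\subset L^2(SO(m))$ be the space of polynomials of degree at most $k$. It is finite dimensional, so some finite $\varepsilon$ works for each $m$, and we may assume that $m$ is large. We use standard facts about highest weights (Fulton and Harris 1991).

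*Step 1: decomposition by degree.* Let $\mathcal R_k$ be the set of irreducible representations that occur in $(\mathbb C^m)^{\otimes k}$ but in no lower tensor power. Their matrix coefficients span $\mathcal P_k\ominus\mathcal P_{k-1}$. Let $\psi_k$ represent the functional $F\mapsto EF(V_x)$ on this space. By the Peter–Weyl theorem,
$$\|\psi_k\|_2^2=\sum_{\pi\in\mathcal R_k}d_\pi\|E_x\pi(V_x)\|_F^2,\qquad d_\pi=\dim\pi .$$

The matrix $Q_\pi=E\pi\{\operatorname{diag}(x_1)\}$ is an average over a subgroup, so it is an orthogonal projection. Denote its rank by $f_\pi$. By (3),
$$E_x\pi(V_x)=Q_\pi\pi(U_5)\cdots Q_\pi\pi(U_1).$$
Schur's lemma gives $E\{\pi(U_l)^*Q_\pi\pi(U_l)\}=(f_\pi/d_\pi)I$. Applying this five times, we obtain
$$E_U\|\psi_k\|_2^2=\sum_{\pi\in\mathcal R_k}f_\pi^5/d_\pi^3 .\tag{A.5}$$

*Step 2: counting.* Let $1\le k\le2r$. Since $k<m$, a coordinate tensor of order $k$ is fixed by all the sign matrices exactly when each index occurs an even number of times. Hence $\sum_{\pi\in\mathcal R_k}f_\pi\le(km)^{k/2}$.

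The highest weight of $\pi\in\mathcal R_k$ is a partition of an integer $k'\le k$. A representation with such a weight already occurs in the tensor power of order $k'$, so $k'=k$. Every partition of $k$ dominates $(1,\dots,1,0,\dots,0)$, with $k$ ones. This vector and all its permutations are therefore weights of $\pi$. Consequently
$$d_\pi\ge\binom{\lfloor m/2\rfloor}{k}\ge\Big(\frac m{3k}\Big)^k .$$
Substitution in (A.5) yields
$$E_U\|\psi_k\|_2^2\le(27k^{11/2}m^{-1/2})^k .\tag{A.6}$$

*Step 3: hypercontractivity.* Give $SO(m)$ the bi-invariant metric $\frac12\operatorname{tr}(A^\top B)$. Its Ricci curvature is $(m-2)/2$. By Bakry and Émery (1985), the heat semigroup at time $t$ is a contraction from $L^2$ to $L^q$ when $q-1=e^{(m-2)t}$.

On the representation with highest weight $(\nu_i)$, the negative Laplacian has eigenvalue $\sum_i\nu_i(\nu_i+m-2i)$. On $\mathcal P_k$ this is at most $k(k+m-2)\le2k(m-2)$. It follows that
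$$\|F\|_q\le(q-1)^{2k}\|F\|_2\qquad(F\in\mathcal P_k,\ q\ge2).$$

For $F\in\mathcal P_r$, Hölder's inequality now gives
$$|\langle F^2,\psi_k\rangle|\le\|F\|_{2+2/r}^2\,\|\psi_k\|_{r+1}\le e^8r^{2k}\|\psi_k\|_2\|F\|_2^2 .$$
The two differences in the lemma equal $\sum_{k=1}^{r}\langle F-EF,\psi_k\rangle$ and $\sum_{k=1}^{2r}\langle F^2,\psi_k\rangle$. So both inequalities hold with $\varepsilon(U)=e^8\sum_{k=1}^{2r}r^{2k}\|\psi_k\|_2$. By (A.6),
$$E\varepsilon(U)\le e^8\sum_{k\ge1}(Cr^{19/2}m^{-1/2})^{k/2}\to0 .\qquad∎$$

**Lemma A.5.** *Let $\mu\in\mathbb R^n$ be centered, with a covariance matrix of rank at most $N$. Suppose it can be coupled with a centered Gaussian vector $\mu^\circ$ of the same covariance so that $E\|\mu-\mu^\circ\|^2=o(N)$. Let $Y=\mu+e$, with independent standard Gaussian noise, and let $\bar\mu$ be the best linear predictor of $\mu$. Then*
$$\inf_{\hat\mu}E\|P(\hat\mu-\mu)\|^2=E\|P(\bar\mu-\mu)\|^2-o(N).$$

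*Proof.* Let $v(t)$ and $\bar v(t)$ be the smallest mean squared errors of general and of linear estimators of $\mu$ from $Y_t=t^{1/2}\mu+e$. Both are nonincreasing, and $v\le\bar v$.

The mutual information between $\mu$ and $Y_t$ is $\frac12\int_0^tv$ (Guo, Shamai, and Verdú 2005). For $\mu^\circ$ and $Y_t^\circ=t^{1/2}\mu^\circ+e$, it is $\frac12\int_0^t\bar v$. The covariances agree, so the difference is the Kullback–Leibler divergence of the law of $Y_t$ from that of $Y_t^\circ$. By convexity of the divergence,
$$\int_0^t(\bar v-v)\le tE\|\mu-\mu^\circ\|^2 .$$

We have $\bar v(t)=\sum_j\sigma_j/(1+t\sigma_j)$, where the $\sigma_j$ are the eigenvalues of the covariance. Hence $\bar v(1)-\bar v(1+\eta)\le\eta N$. Integrating over $[1,1+\eta]$ gives
$$\bar v(1)-v(1)\le\eta N+o(N)/\eta\qquad(0<\eta\le1).$$
Thus $E\|E(\mu\mid Y)-\bar\mu\|^2=o(N)$. The claim follows from the Pythagorean identity for the coordinates selected by $P$. ∎

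For the example of Section 4, let $\mathbf X$ be the $n\times6mT$ matrix with rows $n^{-1/2}(\phi_t(Z_i)\tilde X_i^\top)_{t\le T}$. Then $\mu=\mathbf X\theta$, where $\theta_t=s_t^{1/2}w_t$. Put $\Phi=(\int_{\mathcal I}\phi_t\phi_{t'})_{t,t'}$. Appendix C shows that there is an event $\mathcal E'\subset\mathcal E$, with probability tending to one, on which
$$\sum_{Z_i\in\mathcal I}X_iX_i^\top=n|\mathcal I|\Omega+o(n),\qquad \sum_iK_{h_0}(Z_i-z)\phi_t(Z_i)X_iX_i^\top=n\kappa_t\phi_t(z)\Omega+o(n),\tag{A.7}$$
$$\mathbf X^\top\mathbf X=I+o(1),\qquad \mathbf X^\top P\mathbf X=\Phi\otimes I_{6m}+o(1).\tag{A.8}$$
The remainders are in operator norm and are uniform in $z\in\mathcal I$, $t$, and $U$.

**Lemma A.6.** *If $\tau$ is a sufficiently small absolute constant, then on $\mathcal E'$, uniformly over structured $V$,*
$$E_{\Pi_V}L^*\le\{\gamma_0-2+o(1)\}u_n .$$

*Proof.* Choose $x$ with $\|V-V_x\|\le\tau$. Let $Q_x$ be the projection onto the vectors supported on $A_x$, orthogonal for the norm $\|v\|_\Omega^2=v^\top\Omega v$.

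Take $w=(g_0,\dots,g_4,-Vg_0)$. Give the five selected blocks of predictors the coefficients
$$b_1=-U_1g_0/\tau,\qquad b_{l+1}=U_{l+1}\{\operatorname{diag}(x_l)b_l-g_l\},\quad 1\le l\le4 .$$
By (4), this combination has coefficients $g_0,\dots,g_4$ on $\xi_0,\dots,\xi_4$. Its coefficient on $\xi_5$ is
$$\tau\operatorname{diag}(x_5)b_5=-V_xg_0+O(\tau\|w\|).$$
Its coefficients on the $\zeta$'s have norm $\tau^2\|b\|=O(\tau\|w\|)$. Together with (5), this gives
$$\|(I-Q_x)Bw\|_\Omega^2\le C_1\tau^2\|w\|^2\tag{A.9}$$
for an absolute constant $C_1$. Fix $\tau$ so that $6C_1\tau^2\int s\le1$.

Consider the fit (1) with $h=h_0$, with $D_{jj}=0$ on $A_x$, and with $D_{jj}=\infty$ elsewhere. By Lemma A.1(b) and (A.7), the noise contributes
$$5m|\mathcal I|\frac{3}{5h_0}+o(dM)=5u_n\int\kappa^2+o(dM)$$
to its expected loss. By the same bounds, its bias at $z$ is
$$n^{-1/2}\sum_ts_t^{1/2}\{\phi_t(z)(\kappa_tQ_x-I)+o(1)\}Bw_t ,$$
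where the $o(1)$ matrices do not depend on $g$.

The $w_t$ are uncorrelated and have a common covariance of norm at most two. So the remainders contribute $o(1)(T/n)\sum_i\|X_i\|^2=o(dM)$. The squares of each sine and cosine pair sum to two. Therefore the bias contributes
$$|\mathcal I|\sum_ts_tE\|(\kappa_tQ_x-I)Bw_t\|_\Omega^2+o(dM).$$
We have $\|Bw_t\|_\Omega=\|w_t\|$ and $E\|w_t\|^2=6m$. By (A.9) and Riemann summation, the last display is at most
$$u_n\Big\{6\int(1-\kappa)^2s+1+o(1)\Big\}.$$
Adding the two contributions and using (6) proves the lemma. ∎

## APPENDIX B: PROOFS OF THEOREMS

### B.1 Proof of Theorem 1

Let $\varrho_0=\min_{h,D}\varrho$ and $\Delta=\{(\varrho_0+dM)y\}^{1/2}+y$. On the event in Lemma A.3, the error bound there is at most $(\varrho-\varrho_0)/2+C\Delta$. Hence $L^*\ge\varrho_0-C\Delta$. The minimizer of $C_p$ has $\varrho\le\varrho_0+C\Delta$, so its loss is at most $\varrho_0+C\Delta$.

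Integrating over $t$ gives, for every design in $\mathcal E$,
$$E(\operatorname{Reg}\mid\text{design})\le C\{(\varrho_0+dM)\,d\log n\}^{1/2}.\tag{B.1}$$
The choice $D=0$ and Lemma A.2 show that $\varrho_0=O_p(dM)$. The regret of a tuning rule is nonnegative, so the theorem follows from Markov's inequality. ∎

### B.2 Proof of Theorem 2

We use the following result of Kann (1991) and Petrank (1994). Consider families of triples from an $N$-element set, with each element in at most three triples. For some $\epsilon_0>0$, it is NP-hard to distinguish the families containing $N/3$ disjoint triples from those containing at most $(1-\epsilon_0)N/3$ disjoint triples.

*The model.* Given such a family, choose $n$, polynomial in $N$, with $d=2N$. List the triples, the $N$ singletons, and enough empty sets as $T_1,\dots,T_d$. With independent standard normal variables, put
$$X_j=\sum_{i\in T_j}\xi_i+\eta\zeta_j=a_j^\top(\xi,\zeta),\qquad 0<\eta\le1 .$$
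Let $\mathcal A$ have columns $a_j$. The covariance $\Omega=\mathcal A^\top\mathcal A$ has eigenvalues in $[\eta^2,13]$. Let $Z$ be uniform and independent of $X$.

Let $\beta^0$ be the indicator vector of the singletons. Put $v_n=3M/(5a_2)$, and take the constant coefficient
$$\beta=(1+13t_0)(v_n/n)^{1/2}\beta^0 .$$
The constants $t_0$ and $\eta$ are chosen below. Conditions (C1)–(C4) hold.

Put $\bar W=(n\Omega+D)^{-1}n\Omega$. By (A.2), (A.3), and Lemma A.1, $\|(W-\bar W)\beta\|_n^2=o(dM)$. The first relation in (A.7) holds here too, with the same proof. With Lemma A.1(b), it gives
$$\|S\|_F^2=\frac{3|\mathcal I|}{5h}\operatorname{tr}\bar W^2+o(dM).$$
Both estimates are uniform in $(h,D)$, and the leading term is smallest at $h=a_2/M$. Lemma A.3 therefore yields
$$\frac{L^*}{|\mathcal I|v_n}=\min_D\Psi(D)+o_p(N),\qquad \Psi(D)=(1+13t_0)^2\|\mathcal A(I-\bar W)\beta^0\|^2+\operatorname{tr}\bar W^2 .\tag{B.2}$$

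*First case.* Select the $N/3$ disjoint triples. They reproduce the $\xi$ part of $\mathcal A\beta^0$ exactly. Hence
$$\min_D\Psi\le N/3+2(1+13t_0)^2\eta^2N .$$

*Second case.* Suppose that $q$ of the listed sets cover all elements. Taken in order, those that add three new elements are disjoint triples. Thus $N\le2q+(1-\epsilon_0)N/3$, that is, $q\ge(1+\epsilon_0/2)N/3$.

By continuity, it suffices to bound $\Psi(D)$ for finite positive $D$. Put $\gamma_j=n/D_{jj}$ and $\mathcal K=\sum_j\gamma_ja_ja_j^\top$. Then
$$\mathcal A(I-\bar W)=(I+\mathcal K)^{-1}\mathcal A,\qquad \operatorname{tr}\bar W^2=\operatorname{tr}\{\mathcal K(I+\mathcal K)^{-1}\}^2 .$$

Call $j$ active if $\gamma_j\ge t_0$. Suppose that $q_0$ elements lie in no active set. Let $u$ be their indicator vector, with zero $\zeta$ coordinates. It is orthogonal to all active $a_j$, so $\|(I+\mathcal K)u\|\le(1+13t_0)q_0^{1/2}$. Also $u^\top\mathcal A\beta^0=q_0$. By the Cauchy–Schwarz inequality, the first term of $\Psi$ is at least $q_0$.

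Among the active sets, choose a minimal cover of the other elements, of size $q_1$. Each of its members has an element that belongs to no other member. Their vectors $a_j$ therefore have a Gram matrix at least $I$. So $\mathcal K$ has $q_1$ eigenvalues of size at least $t_0$. Adding $q_0$ singletons gives a cover of all elements. Hence
$$\Psi(D)\ge\Big(\frac{t_0}{1+t_0}\Big)^2(q_0+q_1)\ge\Big(\frac{t_0}{1+t_0}\Big)^2(1+\epsilon_0/2)\frac N3 .$$

Choose $t_0$ large and then $\eta$ small. By (B.2), the values of $L^*$ in the two cases are separated by $c\,dM$. Given an asymptotically optimal tuning rule, simulate the model, run the rule, and solve the convex KLASSO program. Since $\beta$ is known to the simulation, the loss of the fit can be computed. It equals $L^*+o_p(dM)$ and so distinguishes the two cases. This would put NP in BPP. ∎

### B.3 Proof of Theorem 3

We work on $\mathcal E$.

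*Step 1: the relaxation nearly contains the best fit.* Let $(h,D)$ attain $L^*$, and put $\Delta=\tilde\beta_h-\hat\beta_{h,D}$. By Lemma A.2,
$$\|\Delta\|_n^2\le4L(\tilde\beta_h)=O_p(dM).$$
By (A.3), $\Delta'=-RG_h'\Delta+(I-W)\tilde\beta_h'$. Thus $\|\Delta'\|\le CM\|\Delta\|+C\|\tilde\beta_h'\|$. Since $\delta M\to0$, the second inequality in (A.2) gives
$$n\int\|\Delta\|^2=O_p(dM).$$

Let $\bar h$ be the grid bandwidth nearest to $h$. Put $\bar G_k=G_{\bar h}(z_k)$, $\bar R_k=(\bar G_k+D)^{-1}$, and $\bar W_k=\bar R_k\bar G_k$. The fit $\bar b=\bar W_k\tilde\beta_{\bar h}$ belongs to (2). On $\mathcal I_k$, (A.3) gives
$$v:=\hat\beta_{h,D}-\bar b=\bar R_k(G_h-\bar G_k)\Delta+\bar W_k(\tilde\beta_h-\tilde\beta_{\bar h}).$$
By (C2) and Lemma A.1(b), $\|\bar R_k(G_h-\bar G_k)\|\le C/J$. Lemma A.2 then gives $n\int\|v\|^2=O_p(dM/J)$.

On each interval we also have $v=\tilde\beta_h-\Delta-\bar W_k\tilde\beta_{\bar h}$. Hence
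$$n\delta^2\int\|v'\|^2=O_p(\delta^2M^2dM+d)=O_p(dM/J).$$
By (A.2), $\|v\|_n^2=O_p(dM/J)$. Since $L^*=O_p(dM)$, we conclude that
$$L(\bar b)\le L^*+O_p(dMJ^{-1/2}).\tag{B.3}$$

*Step 2: $C_p$ is accurate on the relaxation.* Let $S$ now range over the smoother matrices of (2). For fixed $h$, the vectors $(S-P)\mu$ lie in a subspace of dimension at most $Jd^2+1$ that does not depend on $e$. Let $A_1$ be the largest norm of the projection of $e$ onto one of these $J$ subspaces. Then $A_1=O_p(Jd)$.

Write the noise part of $\tilde\beta_h(Z_i)$ as $\sum_lc_{il}e_l$. By (A.1), $\sum_l\|c_{il}\|^2\le CdM/n$. We have
$$e^\top Se=\sum_k\operatorname{tr}(W_k^\top N_k),\qquad N_k=\sum_{Z_i\in\mathcal I_k}\sum_le_ie_lX_ic_{il}^\top .$$
Given the design,
$$\sum_kE\|N_k-EN_k\|_F^2\le2\sum_{i,l}\|X_i\|^2\|c_{il}\|^2\le Cd^2M .$$
Also $\sum_k\|W_k\|_F^2\le CJd$. Summing second moments over the $J$ bandwidths gives
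$$A_2:=\sup_S|e^\top Se-\operatorname{tr}S|=O_p\{Jd(dM)^{1/2}\}.$$
Finally, Lemma A.2 with $\beta=0$ and (A.2) give $A_3:=\sup_S\|Se\|=O_p\{(dM)^{1/2}\}$.

Since $\|(S-P)\mu\|\le L^{1/2}+A_3$, identity (A.4) shows that the relaxed estimator satisfies
$$L(\hat\beta)\le L(\bar b)+2A_1\{L(\hat\beta)^{1/2}+L(\bar b)^{1/2}+2A_3\}+4A_2+1 .$$
Here $A_1=o_p\{(dM)^{1/2}\}$, so $L(\hat\beta)=O_p(dM)$. Combining this with (B.3), we obtain
$$\operatorname{Reg}(\hat\beta)\le O_p\big[dM\{J^{-1/2}+J(d/M)^{1/2}\}\big].$$
The choice of $J$ makes both terms in braces of order $(d/M)^{1/6}$. ∎

### B.4 Proof of Theorem 4

Fix a design in $\mathcal E'$. We always have $\|\mu\|^2\le4\|\theta\|^2\le CdM$. The choice $D=\infty$ gives $L^*\le CdM$ and $\varrho_0\le CdM$. Part (iii) now follows from (B.1).

Write $g=(5mT)^{1/2}g^\circ/\|g^\circ\|$ with $g^\circ$ standard Gaussian. Then $E\|g-g^\circ\|^2\le2$.

*B.4.1. Part (i).* First take $V$ to be Haar distributed. The covariance $\Sigma$ of $\theta$ is block diagonal with blocks $s_tI_{6m}$. We couple $\theta$ with a Gaussian vector of this covariance.

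Let $G^\circ$ be the $m\times T$ matrix with columns $g^\circ_{0t}$, and put $\Psi=G^{\circ\top}G^\circ$. Since $T<m$, we can write $VG^\circ=O\Psi^{1/2}$, where $O$ is a uniform orthonormal frame independent of $g^\circ$. For an independent copy $\Psi_1$ of $\Psi$, the matrix $O\Psi_1^{1/2}$ is standard Gaussian and independent of $g^\circ$. Moreover,
$$E\|O\Psi^{1/2}-O\Psi_1^{1/2}\|_F^2\le4m^{-1}E\|\Psi-mI\|_F^2=4T(T+1)=o(mT).$$
Thus Lemma A.5 applies with $N=6mT$.

By (A.8), the best linear predictor of $\theta$ has error covariance $\Sigma(I+\Sigma)^{-1}+o(1)$. The two diagonal entries of $\Phi$ for each sine and cosine pair sum to $2|\mathcal I|$. Hence, for Haar $V$, every estimator satisfies
$$EL(\hat\beta)\ge6m|\mathcal I|\sum_t\frac{s_t}{1+s_t}-o(mT)=\{\gamma_0-o(1)\}u_n .\tag{B.4}$$

Now let the estimator have degree at most $d^{1/20}$. For fixed $g$ and $e$, the vectors $\mu$ and $Y$ are affine in $V$. So the loss is a sum of squares of polynomials in $V$ to which Lemma A.4 applies. Replacing the Haar rotation by $V_x$ reduces the expected loss by at most the factor $1-\varepsilon(U)$, which tends to one. Therefore (B.4) also holds under the prior of Theorem 4.

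Lemma A.6 gives $E\operatorname{Reg}(\hat\beta)\ge\{2-o(1)\}u_n$. Since $EL^*\le CdM$, both assertions follow.

*B.4.2. Part (ii).* Fix $x$ and put $V=V_x$. Now $\Sigma$ has blocks $s_t\operatorname{cov}(w_t)$. Replacing $g$ by $g^\circ$ provides the coupling in Lemma A.5. The exhaustive rule is itself an estimator, and its expected regret is $o(dM)$. Therefore $EL^*$ is at least the risk of the best linear predictor given $V$, minus $o(dM)$.

Let $y=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top Y$, with blocks $y_{lt}\in\mathbb R^m$. By (A.8), that linear predictor differs from $\Sigma(I+\Sigma)^{-1}y$ by $o(mT)$ in mean square. The latter multiplies $y_{1t},\dots,y_{4t}$ by $s_t/(1+s_t)$. It replaces $(y_{0t},y_{5t})$ by
$$\frac{s_t}{1+2s_t}\,(y_{0t}-V^\top y_{5t},\ y_{5t}-Vy_{0t}).$$
In this formula, substitute
$$\hat V=-\Big(\sum_ts_t\Big)^{-1}\sum_ty_{5t}y_{0t}^\top$$
for $V$. The result is an estimator of degree three that does not depend on $x$.

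View $y$ as a $6m\times T$ matrix. It is the sum of three terms:

- a Gaussian matrix with independent columns of covariance $I+s_t\operatorname{cov}(w_t)$;
- a Gaussian matrix whose vectorized covariance has norm $o(1)$, by (A.8);
- a term of Frobenius norm at most $C\|g-g^\circ\|$.

As $m=o(T)$, the last two terms have operator norm $o(T^{1/2})$ in every fixed moment. Also $\sum_ts_t\asymp T$. The usual net argument for Gaussian sample covariance matrices now gives $E\|\hat V-V\|^4\to0$.

Since $E\|y\|^4\le C(mT)^2$, the substitution changes the estimator by $o(mT)$ in mean square. Its expected loss is therefore at most $EL^*+o(dM)$. All these bounds are uniform in $x$. ∎

### B.5 Proof of Theorem 5

Given $(U,V)$, simulate the design (4), a coefficient from $\Pi_V$, and the responses. This does not require knowledge of $x$. Run the estimator and compute its loss $L$. The time is polynomial in $m$, because $n\le d^5$ for large $n$.

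On $\mathcal E'$, we have $\|\mu\|^2\le R_0^2:=CdM$. Accept with probability $1-\bar L/(4R_0^2)$, where $\bar L=\min(L,4R_0^2)$. Designs outside $\mathcal E'$ contribute $o(dM)$ to $E\bar L$.

Suppose that $V$ is Haar distributed. On $\mathcal E'$, projecting the fitted vector onto the ball of radius $R_0$ gives an estimator with loss at most $\bar L$. By (B.4),
$$E\bar L\ge\{\gamma_0-o(1)\}u_n .$$

Suppose instead that $V$ is structured. We have $\bar L\le L^*+\min(\operatorname{Reg}_+,4R_0^2)$. By asymptotic optimality, the second term has expectation $o(dM)$. Lemma A.6 gives
$$E\bar L\le\{\gamma_0-2+o(1)\}u_n .$$

The acceptance probabilities thus differ by at least $\{2-o(1)\}u_n/(4R_0^2)\ge c$. ∎

## APPENDIX C: SOME TECHNICAL DETAILS

*Proof of Lemma A.1.* Let $\omega$ be a weight function bounded by one and supported on an interval of length $\rho$, where $n\rho\ge d+\log n$. For a unit vector $u$ and $q\ge2$, (C1) gives
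$$E|\omega(Z_i)(u^\top X_i)^2|^q\le\rho\,q!\,C^q .$$
Apply Bernstein's inequality on a $1/4$-net of the sphere. For every fixed $A$, with probability at least $1-n^{-A}$,
$$\Big\|\sum_i\omega(Z_i)X_iX_i^\top-n\int_0^1\omega\Gamma\Big\|\le C_A\{n\rho(d+\log n)\}^{1/2}.\tag{C.1}$$

For (a), apply (C.1) to the cells of a partition with mesh about $\delta/4$. This suffices because $n\delta/(d+\log n)\to\infty$.

For (b), use the weights $K\{(\cdot-z)/h\}$ and their squares. After rescaling, the random error is at most $C\{nM(d+\log n)\}^{1/2}\le Cn/M$. By (C2), the smoothing error is at most $Cn/M$. By (a), the matrices are Lipschitz in $(z,h)$ with constants polynomial in $n$. A union bound over a polynomial grid completes the proof. ∎

*Proof of (A.7).* Use (C.1) with the indicator of $\mathcal I$ and with the weights $K\{(\cdot-z)/h_0\}\phi_t/\sqrt2$. For $z\in\mathcal I$ and large $n$,
$$\int K_{h_0}(y-z)\phi_t(y)\,dy=\kappa_t\phi_t(z).$$
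The same grid argument gives uniformity in $z$ and $t$. ∎

*Proof of (A.8).* The rows of $n^{1/2}\mathbf X$ are independent and have identity covariance. Their squared norms are $T\|\tilde X_i\|^2$. Each is at most $b_n=CT(m+\log n)$, except with probability $n^{-10}$. Truncation at this level changes the expected Gram matrices by $o(1)$.

The matrix Bernstein inequality (Tropp 2012) bounds both deviations by $O_p\{(b_n\log n/n)^{1/2}\}$. This tends to zero because $b_n=O(n^{3/5})$. ∎
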